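# A Short Convergence Proof for the Natural Residual Newton Method with D-Gap Function Globalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow and Fukushima proposed a nonsmooth Newton method, globalized by the D-gap function, for box constrained variational inequalities with a continuously differentiable function. We give a short, self-contained proof of their convergence results. Every accumulation point is stationary for the D-gap function. If an accumulation point is a b-regular solution, then full Newton steps are eventually taken and the iterates converge to it Q-superlinearly. In that case the rate is Q-quadratic for a locally Lipschitz Jacobian, and an affine problem is solved in finitely many steps. The local results all follow from one secant identity for the scaled residual. The proof uses neither semismoothness nor a comparison of the D-gap function with the natural residual.

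**Key words:** Box constrained variational inequality, natural residual, D-gap function, Newton's method, b-regularity, superlinear convergence, finite termination.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and let $\mathbb B=\{x\in\mathbb R^n \mid l\le x\le u\}$, where $-\infty\le l_i<u_i\le\infty$ for all $i$. The *box constrained variational inequality problem* (BVIP) asks for a point $x^*\in\mathbb B$ with
$$F(x^*)^T(x-x^*)\ge0\qquad\forall x\in\mathbb B.$$
Write $\Pi$ for the Euclidean projection onto $\mathbb B$, and for $\gamma>0$ put
$$z^\gamma(x):=x-\gamma^{-1}F(x),\qquad r^\gamma(x):=x-\Pi(z^\gamma(x)).$$
By the variational characterization of $\Pi$, the zeros of each $r^\gamma$ are exactly the solutions of BVIP. The map $r:=r^1$ is the *natural residual*. The *regularized gap function* [6] is
$$g_\gamma(x):=\max_{y\in\mathbb B}\Big\{F(x)^T(x-y)-\frac\gamma2\|x-y\|^2\Big\},\tag{1}$$
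and for fixed $0<\alpha<\beta$ the *D-gap function* [9, 13] is $g:=g_\alpha-g_\beta$.

Kanzow and Fukushima [7] apply Newton's method to $r(x)=0$ and accept the full step whenever it reduces $g$ by a fixed factor. Their main result [7, Theorem 3.5] gives fast convergence to a b-regular solution when $\alpha<1<\beta$. It is accompanied by a global convergence theorem and a finite termination theorem [7, Theorems 3.3 and 3.6].

The local analysis in [7] has several layers. The calculus of semismooth functions makes the Newton theory of Qi [11] applicable to $r$. A projection inequality of Calamai and Moré [2] is used to compare $g$ with $\|r\|^2$, a comparison that goes back to Peng and Fukushima [10]. The proof is then completed by the arguments of De Luca, Facchinei and Kanzow [4], and finite termination by those of Fischer and Kanzow [5]. The shortest alternative we know from the literature replaces semismoothness by the piecewise smooth Newton theorem of Kojima and Shindo [8]. It still needs an error bound for $r$ and the comparison of $g$ with $\|r\|^2$ to show that the step is accepted.

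We replace these layers by a single identity. Near a solution $x^*$, the vector $r^\gamma(x)$ equals a matrix times $x-x^*$, and b-regularity says that this matrix is nonsingular in the limit, *whatever the value of $\gamma$*. For $\gamma=1$ the identity gives the Newton error. For $\gamma=\alpha$ and $\gamma=\beta$ it shows that $g(x)$ is of the order $\|x-x^*\|^2$. So residuals with different parameters never have to be compared, and the condition $\alpha<1<\beta$ plays no role.

The ingredients have precedents. That the pieces active near a solution are also active at the solution is the idea behind [8] and [5]. Roubal [12] has recently used such branches for a different Newton method on a box. Chen and Xiang [3] obtain error bounds for P-matrix linear complementarity problems by writing the residual as a matrix times the error. Lemma 2.1 is due to Yamashita, Taji and Fukushima [13], Lemma 2.2 is stated in [7], and Theorem 3.2 is proved by the usual argument for gradient-related directions [1]. Our contribution is the use of the same identity for all three parameters, and the resulting proof of Proposition 3.3. No result from these papers is assumed below.

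Section 2 contains three elementary lemmas, Section 3 the algorithm and the convergence proofs, and Section 4 some remarks.

Norms are Euclidean for vectors and spectral for matrices. For an $n\times n$ matrix $M$ and $S\subseteq\{1,\dots,n\}$, we denote by $M[S]$ the matrix whose $i$th row is that of $M$ if $i\in S$ and that of the identity otherwise. Thus $\det M[S]=\det M_{SS}$, where $M_{SS}$ is the principal submatrix and the empty determinant is $1$. The B-subdifferential $\partial_Br(x)$ is the set of limits of Jacobians $r'(w^j)$ along sequences $w^j\to x$ of points where $r$ is differentiable.

## 2 Preliminaries

The expression maximized in (1) equals $\frac1{2\gamma}\|F(x)\|^2-\frac\gamma2\|y-z^\gamma(x)\|^2$. Hence the maximizer is $\Pi(z^\gamma(x))$. The squared distance to a box is continuously differentiable, and therefore so are $g_\gamma$ and $g$.

**Lemma 2.1** *Let $\kappa:=(\beta-\alpha)/2$. Then, for all $x\in\mathbb R^n$,*
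$$\kappa\|r^\beta(x)\|^2\le g(x)\le\kappa\|r^\alpha(x)\|^2 .$$

**Proof.** The objective in (1) for $\gamma=\alpha$ exceeds the one for $\gamma=\beta$ by $\kappa\|x-y\|^2$. Evaluating both at $y=\Pi(z^\beta(x))$ gives $g_\alpha(x)\ge g_\beta(x)+\kappa\|r^\beta(x)\|^2$. Evaluating both at $y=\Pi(z^\alpha(x))$ gives $g_\beta(x)\ge g_\alpha(x)-\kappa\|r^\alpha(x)\|^2$. □

In particular, $g\ge0$, and $g$ vanishes exactly at the solutions of BVIP.

Call an index set $S$ a *$\gamma$-pattern at $x$* if
$$\{i\mid l_i<z_i^\gamma(x)<u_i\}\ \subseteq\ S\ \subseteq\ \{i\mid l_i\le z_i^\gamma(x)\le u_i\}.$$

**Lemma 2.2** *Every $H\in\partial_Br(x)$ equals $F'(x)[S]$ for some $1$-pattern $S$ at $x$.*

**Proof.** Let $r$ be differentiable at $w$, and put $S(w):=\{i\mid l_i\le z_i^1(w)\le u_i\}$. If $i\notin S(w)$, then near $w$ the function $r_i$ is the $i$th coordinate minus a constant. If $i\in S(w)$, then $r_i-F_i=(z^1-\Pi(z^1))_i$ vanishes at $w$ and, since $l_i<u_i$, does not change sign near $w$. So its gradient at $w$ is zero. Hence $r'(w)=F'(w)[S(w)]$.

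If $w^j\to x$ and $r'(w^j)\to H$, pass to a subsequence on which $S(w^j)$ is a constant set $S$. By continuity, $H=F'(x)[S]$ and $S$ is a $1$-pattern at $x$. □

Given a solution $x^*$, define
$$A(x):=\int_0^1F'(x^*+t(x-x^*))\,dt,\qquad\text{so that}\qquad F(x)-F(x^*)=A(x)(x-x^*).$$
The next lemma is the identity on which the local analysis rests.

**Lemma 2.3** *Let $x^*$ solve BVIP and let $\gamma>0$. For all $x$ sufficiently close to $x^*$, every $\gamma$-pattern $S$ at $x$ is a $1$-pattern at $x^*$, and*
$$r^\gamma(x)=\big(\gamma^{-1}A(x)\big)[S]\,(x-x^*).\tag{2}$$

**Proof.** Take $x$ so close to $x^*$ that every strict inequality between $z^\gamma_i(x^*)$ and $l_i$ or $u_i$ also holds for $z_i^\gamma(x)$. Recall that $x^*=\Pi(z^\gamma(x^*))=\Pi(z^1(x^*))$.

Let $i\in S$. Then $z_i^\gamma(x)$ lies in $[l_i,u_i]$, and hence so does $z_i^\gamma(x^*)$. Thus $x_i^*=z_i^\gamma(x^*)$, that is, $F_i(x^*)=0$. It follows that
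$$r_i^\gamma(x)=\gamma^{-1}\big(F_i(x)-F_i(x^*)\big)\qquad\text{and}\qquad z_i^1(x^*)=x_i^*\in[l_i,u_i].$$

Let $i\notin S$. Then $z_i^\gamma(x)\le l_i$ or $z_i^\gamma(x)\ge u_i$, and the same inequality holds for $z_i^\gamma(x^*)$. Both numbers are therefore projected onto the same bound, and this bound is $x_i^*$. It follows that
$$r_i^\gamma(x)=x_i-x_i^*\qquad\text{and}\qquad z_i^1(x^*)\notin(l_i,u_i).$$

The left-hand relations give (2). The right-hand ones say that $S$ is a $1$-pattern at $x^*$. □

## 3 Algorithm and Convergence

The following is Algorithm 3.2 of [7], with termination tolerance zero and with arbitrary $0<\alpha<\beta$.

**Algorithm 3.1** (*Kanzow and Fukushima*)

(S.0) Fix $x^0\in\mathbb R^n$, $0<\alpha<\beta$, $\rho>0$, $p>1$, $\lambda,\eta\in(0,1)$ and $\sigma\in(0,1/2)$. Put $k:=0$.

(S.1) Stop if $\nabla g(x^k)=0$.

(S.2) Take any $H_k\in\partial_Br(x^k)$ and consider the Newton equation
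$$H_kd=-r(x^k).\tag{3}$$

- (a) If (3) has no solution, put $d^k:=-\nabla g(x^k)$ and go to (S.3). Otherwise let $d^k$ be a solution.
- (b) If $g(x^k+d^k)\le\eta g(x^k)$, put $t_k:=1$ and go to (S.4).
- (c) If $\nabla g(x^k)^Td^k>-\rho\|d^k\|^p$, replace $d^k$ by $-\nabla g(x^k)$.

(S.3) Among $t=1,\lambda,\lambda^2,\dots$, let $t_k$ be the first that satisfies
$$g(x^k+td^k)\le g(x^k)+\sigma t\nabla g(x^k)^Td^k.\tag{4}$$

(S.4) Put $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one, and return to (S.1).

Solutions of BVIP minimize $g$. So $\nabla g(x)\ne0$ implies $g(x)>0$ and $r(x)\neq0$. In particular, every direction that reaches (S.3) is nonzero and is a descent direction. The line search is therefore finite, and the values $g(x^k)$ decrease.

We begin with the global result, which is not needed for the local ones.

**Theorem 3.2** *If Algorithm 3.1 generates an infinite sequence $\{x^k\}$, then $\nabla g(\bar x)=0$ at each of its accumulation points $\bar x$.*

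**Proof.** Suppose that $x^k\to\bar x$ for $k\in K$ and that $\nabla g(\bar x)\ne0$. The whole sequence $g(x^k)$ decreases to $g(\bar x)>0$, so the test in (S.2)(b) succeeds only finitely often. For large $k$, therefore, either $d^k=-\nabla g(x^k)$, or $d^k$ solves (3) and $\nabla g(x^k)^Td^k\le-\rho\|d^k\|^p$. In the second case,
$$\rho\|d^k\|^{p-1}\le\|\nabla g(x^k)\|\qquad\text{and}\qquad\|r(x^k)\|\le\|H_k\|\,\|d^k\|.$$
Here $r(\bar x)\ne0$, and $\{H_k\}_{k\in K}$ is bounded by Lemma 2.2. So there are constants $c,C>0$ such that, in both cases,
$$\|d^k\|\le C\qquad\text{and}\qquad\nabla g(x^k)^Td^k\le-c$$
for all large $k\in K$.

By continuity of $\nabla g$ at $\bar x$, there is $\tau\in(0,1]$ with $\|\nabla g(x^k+td^k)-\nabla g(x^k)\|\le(1-\sigma)c/C$ for all $t\in[0,\tau]$ and all large $k\in K$. By the mean value theorem, (4) holds for these $t$ and $k$, so $t_k\ge\lambda\tau$. Thus $g$ drops by at least $\sigma\lambda\tau c$ infinitely often, which contradicts $g\ge0$. □

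A solution $x^*$ is *b-regular* if $\det F'(x^*)_{SS}\ne0$ for every $1$-pattern $S$ at $x^*$. This is the definition used in [7]. The following proposition contains the whole local analysis.

**Proposition 3.3** *Let $x^*$ be a b-regular solution and let $\eta\in(0,1)$. There are a ball $U$ centered at $x^*$ and constants $m>0$, $q\in(0,1)$ with the following property. For every $x\in U$, every $H\in\partial_Br(x)$ is nonsingular, and $x^+:=x-H^{-1}r(x)$ satisfies*
$$\|x^+-x^*\|\le m^{-1}\|F'(x)-A(x)\|\,\|x-x^*\|\le q\|x-x^*\|\tag{5}$$
*and $g(x^+)\le\eta g(x)$.*

**Proof.** Let $\gamma$ range over $\{\alpha,1,\beta\}$ and $S$ over the $1$-patterns at $x^*$. The finitely many matrices $(\gamma^{-1}F'(x^*))[S]$ have determinants $\gamma^{-|S|}\det F'(x^*)_{SS}\ne0$. Hence there are $0<m\le L$ such that
$$m\|v\|\le\|(\gamma^{-1}M)[S]\,v\|\le L\|v\|\qquad\forall v\in\mathbb R^n\tag{6}$$
for all these $\gamma$ and $S$ and all $M$ sufficiently close to $F'(x^*)$. Put $q:=\sqrt\eta\,m/L<1$.

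Both $F'(x)$ and $A(x)$ tend to $F'(x^*)$ as $x\to x^*$. So we can choose $U$ such that, for all $x\in U$, Lemma 2.3 applies to the three values of $\gamma$, (6) holds for $M=F'(x)$ and $M=A(x)$, and $\|F'(x)-A(x)\|\le qm$.

Lemma 2.1, together with (2) and (6) for $\gamma=\beta$ and $\gamma=\alpha$, gives
$$\kappa m^2\|x-x^*\|^2\le g(x)\le\kappa L^2\|x-x^*\|^2\qquad\forall x\in U.\tag{7}$$

Now let $x\in U$ and $H\in\partial_Br(x)$. By Lemmas 2.2 and 2.3, we have $H=F'(x)[S]$ and $r(x)=A(x)[S](x-x^*)$ with one and the same $1$-pattern $S$ at $x^*$. Thus $H$ is nonsingular by (6), and
$$H(x^+-x^*)=H(x-x^*)-r(x)=\big(F'(x)[S]-A(x)[S]\big)(x-x^*).$$
The right-hand side is $(F'(x)-A(x))(x-x^*)$ with the components outside $S$ set to zero. So (6) yields (5). In particular $x^+\in U$, and (7) gives
$$g(x^+)\le\kappa L^2q^2\|x-x^*\|^2=\eta\kappa m^2\|x-x^*\|^2\le\eta g(x).\qquad\square$$

The main theorem of [7] now follows.

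**Theorem 3.4** *Suppose that Algorithm 3.1 generates an infinite sequence $\{x^k\}$ and that a b-regular solution $x^*$ is one of its accumulation points. Then:*

- (a) *$x^k\to x^*$;*
- (b) *for all large $k$, the direction $d^k$ solves the Newton equation (3);*
- (c) *for all large $k$, the test in (S.2)(b) succeeds, and hence $t_k=1$;*
- (d) *the convergence is Q-superlinear;*
- (e) *the convergence is Q-quadratic if $F'$ is locally Lipschitz continuous.*

**Proof.** Some iterate lies in the ball $U$ of Proposition 3.3. Whenever $x^k\in U$, that proposition shows that (3) has a unique solution, that this solution passes the test in (S.2)(b), and that $\|x^{k+1}-x^*\|\le q\|x^k-x^*\|$. Thus $x^{k+1}\in U$, and induction gives (a), (b) and (c).

Since $F'(x^k)-A(x^k)\to0$, (5) gives (d). If $F'$ has Lipschitz constant $\Lambda$ near $x^*$, then $\|F'(x)-A(x)\|\le\frac\Lambda2\|x-x^*\|$ for $x$ near $x^*$, and (5) gives (e). □

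Finite termination needs no further argument.

**Theorem 3.5** *If $F$ is affine and $x^*$ is a b-regular solution, then every step that Algorithm 3.1 takes from a point $x^k$ in the ball $U$ of Proposition 3.3 produces $x^{k+1}=x^*$.*

**Proof.** As above, the full Newton step is taken. Since $A(x)=F'(x)$ for affine $F$, (5) gives $x^{k+1}=x^*$. □

## 4 Final Remarks

The proofs of Theorems 3.4 and 3.5 make no use of (S.2)(c) or (S.3). Both theorems therefore remain true with any other fallback step, including the nonmonotone line search used in the experiments of [7].

The merit function enters Proposition 3.3 only through its quadratic growth (7). If another function lies between $c_1\|x-x^*\|^2$ and $c_2\|x-x^*\|^2$ near $x^*$, with $0<c_1\le c_2$, the same proof works with $q=\sqrt{\eta c_1/c_2}$. By (2) and (6) with $\gamma=1$, this covers every function bounded above and below by positive multiples of $\|r\|^2$, which is the generalization mentioned at the end of [7].

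The identity (2) is local and relies on the box structure. The comparison of $g$ with $\|r\|^2$ in [7, 10] is global and holds for every nonempty closed convex feasible set. It remains of independent interest, although the convergence theorems for a box do not require it.

## References

[1] D.P. Bertsekas, *Nonlinear Programming*, Athena Scientific, Belmont, MA, 1995.

[2] P.H. Calamai and J.J. Moré, "Projected gradient methods for linearly constrained problems", *Mathematical Programming* **39** 93–116 (1987).

[3] X. Chen and S. Xiang, "Computation of error bounds for P-matrix linear complementarity problems", *Mathematical Programming* **106** 513–525 (2006).

[4] T. De Luca, F. Facchinei and C. Kanzow, "A theoretical and numerical comparison of some semismooth algorithms for complementarity problems", *Computational Optimization and Applications* **16** 173–205 (2000).

[5] A. Fischer and C. Kanzow, "On finite termination of an iterative method for linear complementarity problems", *Mathematical Programming* **74** 279–292 (1996).

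[6] M. Fukushima, "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems", *Mathematical Programming* **53** 99–110 (1992).

[7] C. Kanzow and M. Fukushima, "Solving box constrained variational inequalities by using the natural residual with D-gap function globalization", *Operations Research Letters* **23** 45–51 (1998). Statement numbers refer to the preprint of November 21, 1997.

[8] M. Kojima and S. Shindo, "Extension of Newton and quasi-Newton methods to systems of PC¹ equations", *Journal of the Operations Research Society of Japan* **29** 352–375 (1986).

[9] J.-M. Peng, "Equivalence of variational inequality problems to unconstrained optimization", *Mathematical Programming* **78** 347–356 (1997).

[10] J.-M. Peng and M. Fukushima, "A hybrid Newton method for solving the variational inequality problem via the D-gap function", *Mathematical Programming* **86** 367–386 (1999).

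[11] L. Qi, "Convergence analysis of some algorithms for solving nonsmooth equations", *Mathematics of Operations Research* **18** 227–244 (1993).

[12] T. Roubal, "On semilocal convergence of a semismooth* Newton method", arXiv:2611.32177 (2026).

[13] N. Yamashita, K. Taji and M. Fukushima, "Unconstrained optimization reformulations of variational inequality problems", *Journal of Optimization Theory and Applications* **92** 439–456 (1997).
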